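# Oscillator Ising Machines on Heterogeneous Networks: Sharp Spectral Thresholds for Exactness and Binarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the totally symmetric mean-field model of an oscillator Ising machine (OIM), the value $K/K_s=-2$ plays two roles. Suboptimal binarized states become stable there, and it is the only value at which a non-binarized state can be stable. We ask what this value becomes on a network without symmetry, and show that it opens into a window determined by Laplacian spectra. Below the window, the only stable states are the two Ising ground states. Our criterion for this extends the condition-number theorem for Kuramoto networks to nonzero injection, and it is sharp along its entire boundary. Above the window, on every signed network, the stable states are exactly the binarized ones. Inside it, stable non-binarized states can occur, even for graphons arbitrarily close to a constant. On attractive Erdős–Rényi networks the window asymptotically runs from the minimum to the maximum degree, down to the connectivity threshold. In two standard planted models, a suitably tuned OIM finds the planted solution from almost every initial state, up to the information-theoretic threshold.

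## 1. Introduction

Many combinatorial optimization problems can be written as the search for a ground state of an Ising Hamiltonian,

$$\min_{\sigma\in\{\pm1\}^N}\ \frac12\sum_{i,j}A_{ij}\sigma_i\sigma_j, \tag{1.1}$$

where $A$ is symmetric with zero diagonal. An oscillator Ising machine [2] replaces each spin by a phase and follows the gradient flow $\dot\theta=-\nabla E(\theta)$ of

$$E(\theta)=\frac12\sum_{i,j}A_{ij}\cos(\theta_i-\theta_j)-\frac{K_s}{2}\sum_i\cos 2\theta_i . \tag{1.2}$$

The injection strength $K_s>0$ pushes the phases toward the *binarized* states $\{0,\pi\}^N$, from which spins are read out as $\sigma_i=\cos\theta_i$. Weak injection may fail to binarize the phases, while strong injection stabilizes poor solutions.

Venkatakrishnan, Emerick, Bamieh and Bullo [1] recently resolved this trade-off for the mean-field model with constant coupling $K$. For $K/K_s<-2$ only the two ground states are stable, and for $|K/K_s|<2$ every binarized state is stable. Non-binarized states are unstable, apart from one neutral family at $K/K_s=-2$, which is recorded in a footnote. Their simulations suggest that the picture carries over to large homogeneous random graphs. A constant kernel has only one scale, however, so it cannot reveal which network quantity sets the threshold, or whether the neutral family is an accident.

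For finite networks, the sharpest results concern the binarized states themselves. Erementchouk, Shukla and Mazumder [3] observed that, for MaxCut, all of them are stable once the injection exceeds a threshold given by the largest Laplacian eigenvalue. Allibhoy et al. [4] showed that on frustration-free networks all suboptimal ones are unstable below a threshold, defined as a minimum over exponentially many eigenvalues. Cheng et al. [5] sort the equilibria into types and estimate parameter ranges for binarization. A guarantee of convergence to the ground state must also exclude non-binarized attractors at weak injection, and their locations are not known in advance.

Much more is known when $K_s=0$, where (1.2) is the Kuramoto energy [6, 7]. Rakoto Endor and Waldspurger [8] proved that there are no spurious stable states if the relevant Laplacian has condition number below $2$. McRae [9] allowed a diagonal normalization and thereby reached the optimal thresholds in several random models. These theorems concern a rotation-invariant energy, and they do not say how much injection a network tolerates.

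We determine that tolerance and locate the regimes of [1] on heterogeneous networks. The contributions are grouped by audience.

1. **OIMs.**
   - (a) We give a spectral condition under which the ground states are the only stable states (Theorem 4.1). Frustration is allowed.
   - (b) We show that, on any signed network, every non-binarized state is unstable once $2K_s$ exceeds the largest eigenvalue of the Laplacian with weights $|A_{ij}|$ (Theorem 4.3).
   - (c) We show that the exception in [1] is not an accident. Arbitrarily small heterogeneity can produce stable non-binarized states on an open parameter interval (Theorem 4.5).
   - (d) We find the thresholds for Erdős–Rényi networks and for two planted problems (Section 5). They are set by extreme degrees rather than by the mean degree.

2. **Synchronization landscapes.** Theorem 4.1 extends the rank-two case of [8, 9] to an energy without rotational symmetry. Proposition 4.2 shows that the resulting trade-off between conditioning and injection is optimal.

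Section 6 discusses limitations. The longer proofs are in the appendices.

## 2. Network Models and Problem Description

We first fix the two settings in which we work and the notions of stability, and then state the problem.

### 2.1. Finite Networks and Graphons

Formulas are written for finite networks with $N\ge2$. To obtain the Lagrangian mean-field model of [1], replace $A$ by a bounded symmetric kernel $K$ on $[0,1]^2$, sums by integrals, and extrema by essential extrema. Theorems 4.1 and 4.3 hold in both settings with the same proofs. In the graphon setting, weights are assumed bounded above and away from zero, and states are identified up to null sets.

The first and second variations of the energy are

$$DE(\theta)[p]=-\sum_{i<j}A_{ij}\sin(\theta_i-\theta_j)(p_i-p_j)+K_s\sum_i p_i\sin2\theta_i, \tag{2.1}$$

$$D^2E(\theta)[p,p]=-\sum_{i<j}A_{ij}\cos(\theta_i-\theta_j)(p_i-p_j)^2+2K_s\sum_i p_i^2\cos2\theta_i. \tag{2.2}$$

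### 2.2. Fixed Points and Stability

A fixed point is *weakly stable* if (2.2) is positive semidefinite, and *strongly stable* if (2.2) is uniformly positive definite. For graphons, these conditions are respectively necessary and sufficient for a directional local minimum in the sense of [1]. For finite networks, strong stability implies asymptotic stability, and weak stability accounts for almost all limits.

**Lemma 2.1.** *On a finite network, the trajectory from almost every initial state converges to a weakly stable fixed point.*

*Proof.* The energy is analytic on a compact manifold, so every trajectory converges by Łojasiewicz's theorem. For a smooth gradient flow on a compact manifold, the initial states that converge to a linearly unstable critical point form a null set [10, Lemma A.1]. ∎

**Definition 2.2.** The machine is *exact* if its only weakly stable fixed points are two binarized states with opposite readouts $\pm\sigma^*$. It is *saturated* if every binarized state is strongly stable and no other fixed point is weakly stable.

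On a finite network, the global minimizers of $E$ are weakly stable. On binarized states, $E$ equals the Ising Hamiltonian up to a constant. An exact machine therefore solves (1.1) from almost every initial state. A saturated machine almost always binarizes, but it can stop at any spin configuration.

In this language, the attractive constant-kernel model of [1] passes directly from exact to saturated at $K/K_s=-2$.

**Problem 2.3.** What replaces the value $K/K_s=-2$ on a heterogeneous network? When is the machine exact, when is it saturated, and can binarization fail in between?

## 3. Stability Conditions in Laplacian Form

Fix a candidate ground state $\sigma^*$ and define

$$J_{ij}:=-A_{ij}\sigma_i^*\sigma_j^*,\qquad d_i:=\sum_jJ_{ij},\qquad L:=\operatorname{diag}(d)-J .$$

We call $d_i$ the *degree* of $i$. It is the local field holding spin $i$ in place. After adding $\pi$ to each phase with $\sigma^*_i=-1$, the readouts $\pm\sigma^*$ correspond to $\theta\equiv0$ and $\theta\equiv\pi$.

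Following [9], we introduce weights $w_i>0$. Set

$$\langle f\rangle:=\frac{\sum_iw_if_i}{\sum_iw_i},\qquad \mathcal L:=\operatorname{diag}(w)^{-1}L,\qquad \gamma_i:=\frac{2K_s}{w_i}.$$

The operator $\mathcal L$ is self-adjoint for the inner product $\langle fg\rangle$ and annihilates constants. Products of functions are pointwise, and for an operator $M$ we write $M[f]:=\langle f\,Mf\rangle$.

Put $c=\cos\theta$ and $s=\sin\theta$. Up to an additive constant, $E/\sum_i w_i$ equals

$$\mathcal E(\theta)=\tfrac12\big(\mathcal L[c]+\mathcal L[s]+\langle\gamma s^2\rangle\big). \tag{3.1}$$

**Lemma 3.1.** *A state is a critical point of $\mathcal E$ if and only if*

$$c\,\mathcal Ls-s\,\mathcal Lc+\gamma sc=0. \tag{3.2}$$

*At a critical point, the function $\mu:=c\,\mathcal Lc+s\,\mathcal Ls-\gamma c^2$ satisfies*

$$\mathcal Ls=\mu s,\qquad \mathcal Lc=(\mu+\gamma)c, \tag{3.3}$$

*and the second variation of $\mathcal E$ is*

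$$Q(p)=\mathcal L[cp]+\mathcal L[sp]-\langle(\mu+\gamma s^2)p^2\rangle. \tag{3.4}$$

*Proof.* Differentiating (3.1) once gives (3.2). This equation says that $(\mathcal Lc-\gamma c,\ \mathcal Ls)$ is pointwise parallel to the unit vector $(c,s)$, which gives (3.3). Differentiating twice gives

$$\mathcal L[cp]+\mathcal L[sp]-\langle(c\,\mathcal Lc+s\,\mathcal Ls)p^2\rangle+\langle\gamma(c^2-s^2)p^2\rangle,$$

which is (3.4). ∎

## 4. Stability of Equilibria

We now address Problem 2.3, treating weak, strong and intermediate injection in turn.

### 4.1. Below the Window

Suppose that, for some weights $w$ and numbers $0<a\le b$,

$$a\langle f^2\rangle\le\mathcal L[f]\le b\langle f^2\rangle\qquad\text{whenever }\langle f\rangle=0. \tag{4.1}$$

For $w\equiv1$, this bounds the nontrivial eigenvalues of the Laplacian. For $w=d$, it bounds those of the normalized Laplacian.

**Theorem 4.1.** *If (4.1) holds and*

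$$b+\frac{2K_s}{\min_iw_i}<2a, \tag{4.2}$$

*then the machine is exact, with readouts $\pm\sigma^*$.*

*Proof.* See Appendix A. ∎

For a constant kernel $K<0$ we may take $w\equiv1$ and $a=b=|K|$. Then (4.2) becomes $K/K_s<-2$, the threshold of [1]. As $K_s\to0$, it becomes $b<2a$, the condition of [8, 9]. The proof also covers site-dependent injections $K_{s,i}>0$, as used in [4], with $\max_i 2K_{s,i}/w_i$ as the second term of (4.2).

As in [6, 8, 9], we test the Hessian on affine functions of $c$ and $s$. Without injection, both $c$ and $s$ lie in the kernel of $\mathcal L-\mu$. With injection, only $s$ does, and the resulting error is of leading order. The main step is to use the two perturbations

$$c-x\qquad\text{and}\qquad(1-x^2)s-y(1-xc),$$

where $x+iy=\langle e^{i\theta}\rangle$ is the order parameter. Their errors are multiples of a single quantity, which is controlled by the variance of $c$. The problem then reduces to an inequality for $2\times2$ matrices.

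The linear trade-off in (4.2) cannot be improved at any point.

**Proposition 4.2.** *Let $0<a<b$ and $g>0$ satisfy $b+g>2a$, and let $K_s>0$. There are a finite network and weights, satisfying (4.1) and $2K_s/\min_iw_i\le g$, for which a non-binarized fixed point is strongly stable.*

*Proof.* See Appendix B. ∎

### 4.2. Above the Window

The next result needs no candidate ground state and no spectral gap. Let $\lambda^+$ be the top of the spectrum of the Laplacian with edge weights $|A_{ij}|$. Equivalently, it is the least constant such that

$$\sum_{i<j}|A_{ij}|(p_i-p_j)^2\le\lambda^+\sum_ip_i^2\qquad\text{for all }p. \tag{4.3}$$

**Theorem 4.3.** *For every symmetric $A$, the machine is saturated if $2K_s>\lambda^+$. If $A$ has nonnegative entries, as in MaxCut, this condition is also necessary.*

The stability of the binarized states is the observation of [3]. What we add is that the same threshold excludes all other states.

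*Proof.* At a binarized state, (2.2) is at least $(2K_s-\lambda^+)\sum_ip_i^2$. If $A$ has nonnegative entries, this bound is optimal at $\theta\equiv0$, which proves necessity.

Now let $2K_s>\lambda^+$ and let $\theta$ be weakly stable. By (2.2) and (4.3),

$$\sum_i(\lambda^++2K_s\cos2\theta_i)p_i^2\ge0\qquad\text{for all }p.$$

Hence $\cos2\theta_i\ge-\lambda^+/(2K_s)>-1$, so $t:=\tan\theta$ is bounded. We have $DE(\theta)=0$ and $\sin(\theta_i-\theta_j)=c_ic_j(t_i-t_j)$. Subtracting (2.1) from (2.2) therefore gives

$$0\le D^2E(\theta)[t,t]-DE(\theta)[t]=-\sum_{i<j}A_{ij}s_is_j(t_i-t_j)^2-2K_s\sum_is_i^2t_i^2 .$$

Put $\phi:=|s|\,t$. The quantity $|s|t^2=|s|^3/(1-s^2)$ increases with $|s|$, so

$$(\phi_i-\phi_j)^2-|s_is_j|(t_i-t_j)^2=(|s_i|-|s_j|)\big(|s_i|t_i^2-|s_j|t_j^2\big)\ge0 .$$

The last two displays and (4.3) give $0\le(\lambda^+-2K_s)\sum_i\phi_i^2$. Thus $\phi=0$, and $\theta$ is binarized. ∎

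### 4.3. Inside the Window

The two thresholds are explicit for rank-one graphons, the simplest mean-field models with unequal degrees.

**Corollary 4.4.** *Let $K=-v\otimes v$, where $v>0$ is bounded above and away from zero, and let $d=v\int v$. The machine is exact if $2K_s<\operatorname{ess\,inf}d$, and saturated if $2K_s>\operatorname{ess\,sup}d$.*

*Proof.* With $\sigma^*\equiv1$, the quadratic form of $L$ is $\int df^2-(\int vf)^2$. Hence (4.1) holds with $w=d$ and $a=b=1$, and $\lambda^+\le\operatorname{ess\,sup}d$. ∎

For constant $v$ the window is a single point, which explains the isolated exception in [1]. That isolation can be destroyed by an arbitrarily small perturbation.

**Theorem 4.5.** *Let $K_s>0$ and $\varepsilon>0$. There is a rank-one step graphon with $\sup|K/K_s+2|<\varepsilon$ that has a strongly stable fixed point with no phase in $\{0,\pi\}$. For this graphon, such a fixed point exists on an open interval of injection strengths. The same holds for arbitrarily large finite networks with $|NA_{ij}/K_s+2|<\varepsilon$ for all $i\ne j$.*

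*Proof.* See Appendix B. ∎

In particular, whenever $d_-<2K_s<d_+$, some rank-one graphon with all degrees in $[d_-,d_+]$ has a stable non-binarized state. The window in Corollary 4.4 therefore cannot be narrowed using only bounds on the degrees.

## 5. Thresholds in Random Networks

We now show that our criteria locate the actual transitions in the standard random models. Exactness is lost through the simplest possible defect, a single wrong spin.

**Lemma 5.1.** *Suppose $L\succeq0$. For a vertex $k$, let $M_k=\max_j|J_{kj}|$ and $R_k^2=\sum_jJ_{kj}^2$. The binarized state obtained from $\sigma^*$ by flipping spin $k$ is strongly stable if*

$$2K_s>d_k\qquad\text{and}\qquad(2K_s-d_k)(2K_s-2M_k)>R_k^2 .$$

*It is not strongly stable if $2K_s\le d_k$.*

*Proof.* Let $p'$ be $p$ with its $k$th entry set to zero. At the flipped state, (2.2) equals

$$p'^\top Lp'+(2K_s-d_k)p_k^2+2p_k\sum_jJ_{kj}p_j+\sum_{j\ne k}(2K_s-2J_{kj})p_j^2 .$$

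This is at least

$$(2K_s-d_k)p_k^2-2R_k|p_k|\,\|p'\|+(2K_s-2M_k)\|p'\|^2,$$

which proves the first claim. Taking $p'=0$ proves the second. ∎

**Theorem 5.2.** *Let $-A$ be the adjacency matrix of a connected graph whose nonzero normalized Laplacian eigenvalues lie in $[1-\varepsilon,1+\varepsilon]$.*

*a) The machine is exact if $2K_s<(1-3\varepsilon)d_{\min}$, and is not exact if $2K_s\ge d_{\min}+2$.*

*b) The machine is saturated if $2K_s>(1+\varepsilon)d_{\max}$, and is not saturated if $2K_s\le d_{\max}$.*

*For the Erdős–Rényi graph $G(N,q)$ with $Nq-\log N\to\infty$, these statements hold with $\varepsilon=O((Nq)^{-1/2})$, with probability tending to one.*

*Proof.* Take $\sigma^*\equiv1$. The positive claims follow from Theorem 4.1 with $w=d$, and from Theorem 4.3 with $\lambda^+\le(1+\varepsilon)d_{\max}$. The negative claims follow from Lemma 5.1, with $M_k=1$ and $R_k^2=d_k$.

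In the stated range, $G(N,q)$ is connected with high probability. Hoffman, Kahle and Paquette [11, Theorem 1.1] show that its giant component has $\varepsilon=O((Nq)^{-1/2})$ with high probability whenever $Nq\ge(\frac12+\delta)\log N$, for fixed $\delta>0$. ∎

The constant-kernel model predicts one transition, at $2K_s=Nq$. Theorem 5.2 confirms this to leading order when $Nq\gg\log N$. With the standard asymptotics for extreme degrees, it also gives the corrections.

- For fixed $q\in(0,1)$, the two transitions are at $2K_s=Nq\mp(1+o(1))\sqrt{2Nq(1-q)\log N}$.
- For $Nq=\alpha\log N$ with $\alpha>1$, they are at $2K_s=(u_\mp+o(1))Nq$, where $u_-<1<u_+$ solve $\alpha(1-u+u\log u)=1$. Here the mean-field prediction is off by a constant factor.

Theorem 4.1 also applies to frustrated instances. We consider two models with a planted configuration $\sigma^*$.

- **Gaussian synchronization.** For $i<j$, let $A_{ij}=-\sigma_i^*\sigma_j^*+\tau\sqrt{N/(2\log N)}\,G_{ij}$, where the $G_{ij}$ are independent standard normal variables and $0<\tau<1$.
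- **Stochastic block model.** Let $\sigma^*$ be balanced. Let $G$ be the adjacency matrix of a graph with independent edges, of probability $q_1=\alpha\log N/N$ within communities and $q_2=\beta\log N/N$ across them. Set $A_{ij}=\frac12(q_1+q_2)-G_{ij}$ for $i\ne j$. Assume $\beta>0$ and $\sqrt\alpha-\sqrt\beta>\sqrt2$.

The values $\tau=1$ and $\sqrt\alpha-\sqrt\beta=\sqrt2$ are the thresholds beyond which no algorithm recovers $\pm\sigma^*$ with high probability [12, 13].

**Theorem 5.3.** *Fix $\varepsilon>0$. In either model, the following hold with probability tending to one. The minimum degree $d_{\min}$ is positive. The machine is exact, with readouts $\pm\sigma^*$, whenever $2K_s\le(1-\varepsilon)d_{\min}$. It is not exact whenever $2K_s\ge(1+\varepsilon)d_{\min}$. In the Gaussian model, $d_{\min}=(1-\tau+o(1))N$.*

*Proof.* See Appendix C. ∎

McRae [9] reached the same statistical thresholds without injection. Theorem 5.3 shows that the binarizing machine reaches them too, and determines the admissible injection strengths to leading order.

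## 6. Concluding Remarks

The value $K/K_s=-2$ in the totally symmetric model is the coincidence of two thresholds, one for the loss of exactness and one for the onset of saturation. Heterogeneity separates them. On good attractive expanders of large degree, they lie near the minimum and the maximum degree, and stable non-binarized states can appear between them.

Several limitations remain. First, condition (4.1) implies that the semidefinite relaxation of (1.1) is tight, so Theorem 4.1 says nothing about worst-case instances. Second, the examples in Proposition 4.2 use unequal weights. For $w\equiv1$ and uniform injection, we do not know whether (4.2) can be relaxed to the pair of conditions $b<2a$ and $2K_s<a$. Third, we have not decided whether Erdős–Rényi graphs themselves have stable non-binarized states, either inside the window or in the repulsive regime $K/K_s>2$. Finally, for graphons our results concern stable fixed points only, and we make no claim about the convergence of trajectories.

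## Appendix A. Proof of Theorem 4.1

Multiplying $w$ by $a$, we may assume $a=1$. Put $g:=\max\gamma$ and $h:=b-1$. After increasing $b$ slightly, we have

$$h>0,\qquad \delta:=1-g-h>0 .$$

Since $\mathcal L$ is self-adjoint and annihilates constants, (4.1) becomes

$$\operatorname{Var}f\le\mathcal L[f]\le b\operatorname{Var}f\qquad\text{for all }f, \tag{A.1}$$

where $\operatorname{Var}f=\langle f^2\rangle-\langle f\rangle^2$. At $\theta\equiv0$ and $\theta\equiv\pi$ we have $Q(p)=\mathcal L[p]+\langle\gamma p^2\rangle$, so these two states are strongly stable.

Now let $\theta$ be any weakly stable fixed point. Write $z=(c,s)^\top$, let $\bar z=(x,y)^\top:=\langle z\rangle$, and let $\Gamma:=\langle zz^\top\rangle-\bar z\bar z^\top$ be the covariance matrix. Set

$$r^2:=x^2+y^2,\qquad V:=\operatorname{tr}\Gamma=1-r^2,\qquad\kappa:=1-x^2=V+y^2 .$$

We will show that $V=0$.

**Step 1: An upper bound for the Hessian.** Let $S:=\mathcal L-\mu$. In (3.4), drop the term $-\langle\gamma s^2p^2\rangle$ and write $-\langle\mu p^2\rangle=S[p]-\mathcal L[p]$. For $\langle p\rangle=0$, (A.1) then gives

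$$Q(p)\le h\langle p^2\rangle-b\,|\langle zp\rangle|^2+S[p]. \tag{A.2}$$

By (3.3), $Ss=0$ and $Sc=\gamma c$. Also

$$S[1]=-\langle\mu\rangle=\langle\gamma c^2\rangle-\mathcal L[c]-\mathcal L[s]\le\langle\gamma c^2\rangle-V .$$

Hence, for all real $\alpha,\beta,\eta$,

$$S[\alpha c-\beta+\eta s]\le\big\langle\gamma\big((\alpha^2+\beta^2)c^2-2\alpha\beta c\big)\big\rangle-\beta^2V. \tag{A.3}$$

**Step 2: Two perturbations.** Let $n_1=(1,0)^\top$, $n_2=(xy,\kappa)^\top$ and $p_k=n_k^\top(z-\bar z)$. Explicitly,

$$p_1=c-x,\qquad p_2=y(xc-1)+\kappa s .$$

These have mean zero, and they satisfy $\langle p_k^2\rangle=n_k^\top\Gamma n_k$ and $\langle zp_k\rangle=\Gamma n_k$.

The average on the right of (A.3) equals $X$ for $p_1$ and $y^2X$ for $p_2$, where

$$X:=\big\langle\gamma\big((1+x^2)c^2-2xc\big)\big\rangle=\big\langle\gamma\big((c-x)^2-x^2s^2\big)\big\rangle\le g\,\Gamma_{11}\le gV .$$

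Using $g+h=1-\delta$ in (A.2), we obtain

$$Q(p_1)\le(1-\delta)\,n_1^\top\Gamma n_1-b|\Gamma n_1|^2-x^2V,$$

$$Q(p_2)\le h\,n_2^\top\Gamma n_2-b|\Gamma n_2|^2-(h+\delta)y^2V .$$

**Step 3: Combining the bounds.** Direct expansion gives

$$Vn_1n_1^\top+n_2n_2^\top=\kappa\,(VI+\bar z\bar z^\top),\qquad x^2V+y^2=\kappa r^2. \tag{A.4}$$

Define

$$U_1:=\sqrt V\,|\Gamma n_1|,\qquad U_2:=|\Gamma n_2|,\qquad T:=\bar z^\top(VI-\Gamma)\bar z .$$

By (A.4),

$$V\,n_1^\top\Gamma n_1+n_2^\top\Gamma n_2-V(x^2V+y^2)=\kappa(V^2-T).$$

Since $b=1+h$, we also have

$$b(hU_1^2+U_2^2)=h(U_1+U_2)^2+(hU_1-U_2)^2 .$$

Weak stability and Step 2 therefore give

$$\begin{aligned}0&\le hV\,Q(p_1)+Q(p_2)\\&\le-\delta V(h\Gamma_{11}+y^2)-(hU_1-U_2)^2-h\big[(U_1+U_2)^2-\kappa(V^2-T)\big].\end{aligned} \tag{A.5}$$

**Step 4: The last bracket is nonnegative.** Let $\Delta:=\det\Gamma$. The Cayley–Hamilton identity $\Gamma^2=V\Gamma-\Delta I$ and (A.4) give

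$$U_1^2+U_2^2=\kappa\big(V\operatorname{tr}\Gamma^2+\bar z^\top\Gamma^2\bar z\big)=\kappa\big(V^2-VT-(1+V)\Delta\big).$$

Moreover,

$$U_1U_2\ge\sqrt V\,|\det(\Gamma n_1,\Gamma n_2)|=\kappa\sqrt V\,\Delta .$$

It follows that

$$(U_1+U_2)^2-\kappa(V^2-T)\ge\kappa\big(r^2T-(1-\sqrt V)^2\Delta\big).$$

The matrices $VI-\Gamma$ and $\Gamma$ have the same eigenvalues, and these lie in $[0,1]$. Thus $T\ge r^2\lambda_{\min}(\Gamma)\ge r^2\Delta$. Since $0\le1-\sqrt V\le1-V=r^2$, the right-hand side is nonnegative.

**Step 5: Conclusion.** All three terms on the right of (A.5) are nonpositive, so each vanishes. Suppose $V>0$. The first term forces $\Gamma_{11}=0$, and hence $\Gamma=\operatorname{diag}(0,V)$. Then $U_1=0$ and $U_2=\kappa V\ge V^2>0$, so the second term does not vanish. This is a contradiction.

Therefore $V=0$ and $\theta$ is constant. Equation (3.2) gives $sc=0$, and $0\le Q(1)=\langle\gamma\rangle\cos2\theta$ excludes $c=0$. Hence $\theta\equiv0$ or $\theta\equiv\pi$. ∎

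## Appendix B. Proofs of Proposition 4.2 and Theorem 4.5

### B.1. From Clusters to Networks

A *cluster model* consists of three pieces of data:

- finitely many probabilities $m_k>0$, which define $\langle\cdot\rangle$;
- numbers $\gamma_k\ge0$, not all zero;
- a self-adjoint operator $\mathcal L$ that annihilates constants and satisfies (4.1).

Its energy is (3.1), and Lemma 3.1 applies to it.

Suppose $\theta$ is a critical point at which $Q$ is positive definite. By the implicit function theorem, such a point persists under small changes of $\gamma$. We may thus arrange, without increasing $\max\gamma$, that every $m_k\gamma_k$ is positive and rational.

Replace cluster $k$ by $N_k$ oscillators of weight $w=2K_s/\gamma_k$, with $N_k$ proportional to $m_k\gamma_k$. The cluster then carries a fraction $m_k$ of the total weight. Extend $\mathcal L$ to act as multiplication by $b$ on functions with zero mean on every cluster. This preserves (4.1). The matrix $L=\operatorname{diag}(w)\mathcal L$ is symmetric with zero row sums, so it arises from the network with $A_{ij}=L_{ij}$ for $i\ne j$, with $\sigma^*\equiv1$.

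The state $\theta$ is a fixed point of this network, and its Hessian splits into two blocks. On functions constant on clusters, it is the original form $Q$. On functions with zero mean on every cluster, it is $\langle(b-\mu-\gamma s^2)p^2\rangle$. The second block is positive definite because

$$0<Q(\mathbf 1_k)\le m_k(b-\mu_k-\gamma_ks_k^2).$$

Thus $\theta$ is strongly stable, and it suffices to construct cluster models.

We will use the following consequence of the Cauchy–Schwarz inequality. For a function $\ell>0$,

$$b\,\langle zz^\top/\ell\rangle\prec I\quad\Longrightarrow\quad\langle\ell p^2\rangle-b|\langle zp\rangle|^2>0\ \text{ for all }p\ne0. \tag{B.1}$$

### B.2. Six Clusters: Proposition 4.2

Let $h=b-a$. Since $b+g>2a$, we can choose $m\in(0,1)$ with

$$1-\frac{h+g}{b}<m<\frac hb .$$

Place two clusters at $0$ and $\pi$, each with probability $(1-m)/2$ and with $\gamma=g$. Place four clusters at $\pm\frac\pi2\pm\varphi$, each with probability $m/4$ and with $\gamma=0$, where $\varphi>0$ is small.

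The functions $1,c,s$ are orthogonal. Let $P$ be the orthogonal projection onto the span of $c$ and $s$, and define

$$\mathcal Lf=b(f-\langle f\rangle)-hPf .$$

Then (4.1) holds. Since $\mathcal Lc=ac$, $\mathcal Ls=as$ and $\gamma s=0$, the state is critical, and

$$Q(p)=\langle(h+\gamma)p^2\rangle-b|\langle zp\rangle|^2-h\big(P[cp]+P[sp]\big).$$

The antipodal map permutes the clusters and preserves $Q$, so we may treat odd and even perturbations separately.

**Case 1: $p$ is odd.** The terms involving $P$ vanish. As $\varphi\to0$,

$$b\Big\langle\frac{zz^\top}{h+\gamma}\Big\rangle\to\operatorname{diag}\Big(\frac{b(1-m)}{h+g},\ \frac{bm}{h}\Big)\prec I .$$

Hence (B.1) applies for small $\varphi$.

**Case 2: $p$ is even.** Now $\langle zp\rangle=0$, so

$$Q(p)=\langle\gamma p^2\rangle+h\big((I-P)[cp]+(I-P)[sp]\big)\ge0 .$$

If $Q(p)=0$, then $p$ vanishes at $0$ and $\pi$, and both $cp$ and $sp$ are combinations of $c$ and $s$. Evaluating at $\theta=0$ shows that $cp=\beta s$ and $sp=\beta's$ for some constants $\beta,\beta'$. On the four remaining clusters, $p=\beta'=\beta\tan\theta$. Since $\tan\theta$ takes both signs there, $p=0$.

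Thus $Q$ is positive definite. ∎

### B.3. Three Clusters: Theorem 4.5

Take $\mathcal Lf=f-\langle f\rangle$, so that $a=b=1$. Fix small $\xi,\nu>0$. Give the three clusters the probabilities, signs and positive amplitudes

$$m=\Big(\frac{1+\xi}4,\frac{1+\xi}4,\frac{1-\xi}2\Big),\qquad\sigma=(1,1,-1),\qquad u^2=C\,(1+\nu,\,1-\nu,\,1),$$

where $C$ is chosen so that $\langle u\rangle=1$. Then $\langle\sigma\rangle=\xi$, and

$$\xi\langle\sigma u^4\rangle-\langle\sigma u^2\rangle^2=\tfrac12C^2\xi(1+\xi)\nu^2>0. \tag{B.2}$$

For small $y>0$, define the phases and injections by

$$s=yu,\qquad c=\sigma\sqrt{1-s^2},\qquad x=\langle c\rangle,\qquad\gamma=\frac1u-\frac xc .$$

Equation (3.2) reads $xs-yc+\gamma sc=0$, which holds by construction. Moreover $\mu=1-1/u$, so

$$Q(p)=\langle\ell p^2\rangle-|\langle zp\rangle|^2,\qquad\ell:=\frac1u-\gamma s^2 .$$

As $y\to0$, we have $x\to\xi$ and $\ell\to1/u>0$. Since $u\ell-c^2=s^2(1-\gamma u)=xus^2/c$,

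$$1-\langle c^2/\ell\rangle=\Big\langle\frac{xus^2}{c\,\ell}\Big\rangle=y^2\xi\langle\sigma u^4\rangle+O(y^4).$$

The other entries of $\langle zz^\top/\ell\rangle$ are

$$\langle cs/\ell\rangle=y\langle\sigma u^2\rangle+O(y^3),\qquad\langle s^2/\ell\rangle=O(y^2).$$

By (B.2), the matrix $I-\langle zz^\top/\ell\rangle$ has positive determinant and positive trace for small $y$. By (B.1), $Q$ is positive definite. No phase lies in $\{0,\pi\}$.

Choosing $\xi,\nu$ and then $y$ small makes every $\gamma_k$ as close to $1$ as we wish. The construction of B.1 gives $A_{ij}=-w_iw_j/\sum_lw_l$, with all weights close to $2K_s$. Using intervals with lengths proportional to $m_k\gamma_k$ instead gives the graphon $K=-w\otimes w/\int w$, whose Hessian splits in the same way.

Finally, varying $K_s$ on the fixed network only rescales $\gamma$. The fixed point therefore persists on an open interval, by the implicit function theorem. ∎

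## Appendix C. Proof of Theorem 5.3

We claim that in both models $J=\nu\mathbf 1\mathbf 1^\top+Z$ with $\nu>0$, where, with high probability,

$$d_{\min}>0,\qquad\|Z\|+\nu\sqrt N=o(d_{\min}). \tag{C.1}$$

**Gaussian model.** Take $\nu=1$. The standard bound $\|G\|\le3\sqrt N$ gives $\|Z\|=O(N/\sqrt{\log N})$.

The row sums of $(\sigma_i^*\sigma_j^*G_{ij})$ are jointly Gaussian, with variance $N-1$ and pairwise covariance $1$. They therefore have the law of $(\sqrt{N-2}\,g_i+g_0)_i$, for independent standard normal variables $g_0,\dots,g_N$. Their maximum is $(1+o(1))\sqrt{2N\log N}$, so $d_{\min}=(1-\tau+o(1))N$.

**Block model.** Take $\nu=(q_1-q_2)/2$. A graph with independent edges of probability $O(\log N/N)$ satisfies $\|G-\mathbb EG\|=O(\sqrt{\log N})$ with high probability [14, Theorem 5.2]. Hence $\|Z\|=O(\sqrt{\log N})$.

Each degree satisfies $d_i\ge Y_1-Y_2$, where $Y_1\sim\mathrm{Bin}(N/2-1,q_1)$ and $Y_2\sim\mathrm{Bin}(N/2,q_2)$ are independent. Markov's inequality for $e^{t(Y_2-Y_1)}$, with $e^t=\sqrt{\alpha/\beta}$, gives

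$$\mathbb P(d_i\le\delta\log N)\le N^{t\delta-(\sqrt\alpha-\sqrt\beta)^2/2+o(1)} .$$

This is $o(1/N)$ for small $\delta>0$. A union bound gives $d_{\min}\ge\delta\log N$ with high probability, and (C.1) follows.

**Conclusion.** As in [9], we normalize by the degrees. With $D=\operatorname{diag}(d)$,

$$D^{-1/2}LD^{-1/2}=I-\nu D^{-1/2}\mathbf 1\mathbf 1^\top D^{-1/2}-D^{-1/2}ZD^{-1/2}.$$

By Weyl's inequality and (C.1), all eigenvalues except the smallest are $1+o(1)$. The smallest is then the eigenvalue $0$, with eigenvector $D^{1/2}\mathbf 1$. Thus (4.1) holds with $w=d$ and $a,b=1+o(1)$. Theorem 4.1 gives exactness for $2K_s\le(1-\varepsilon)d_{\min}$.

For the converse, let $k$ be a vertex of minimum degree. Then

$$M_k\le R_k\le\nu\sqrt N+\|Z\|=o(d_{\min}).$$

If $2K_s\ge(1+\varepsilon)d_{\min}$, Lemma 5.1 gives a strongly stable state in addition to the two with readouts $\pm\sigma^*$. ∎
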